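\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exponent of Multi-Class Calibration and Omniprediction}
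\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What can a predictor over $k$ labels promise to the decision makers who use it, if it must be learned in time polynomial in $k$? We show that the answer is set by the learning curve of their decision problems. Given a family of losses, let $m$ be the number of labels that must be drawn from an unknown distribution in order to choose an action with expected regret at most $\eps$. We give an algorithm, built on weak agnostic learning, that takes $\tilde O(k^{m+1})$ samples and time $k^{O(m)}$. Its predictor is \emph{canonically} calibrated. It is also an omnipredictor: for every loss in the family, and on every group in a given collection, it supports decisions within $\eps$ of the best policy in a given class. We prove that the exponent $m+1$ is exactly optimal for every family closed under relabeling. For losses with $N$ actions the exponent is $\Theta(\log N/\eps^2)$.

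If calibration is not required, $\poly(k,N)$ samples suffice for $N$ actions, but we show that a computational barrier remains. At small constant error, omniprediction has statistical query complexity $k^{\Omega(\log N)}$, even against an explicit list of $k$ policies. For cost-sensitive classification, where $N=k$, our algorithm is quasi-polynomial, and a polynomial-time algorithm would learn noisy parities on $n$ bits in time $2^{O(\sqrt n)}$. Finally, we prove an unconditional dichotomy between polynomial time and super-polynomial sample complexity for all families closed under deleting actions and randomized relabeling.
\end{abstract}

\section{Introduction}

A probabilistic prediction is valuable when people can act on it. Two guarantees make this precise. \emph{Calibration} says that the label really has the predicted distribution, conditioned on the prediction. \emph{Omniprediction} \cite{GKR22} says that a decision maker who trusts the prediction does nearly as well as the best policy in a benchmark class, whatever her loss function. The first guarantee makes predictions trustworthy, and the second makes them informative. With binary labels, both follow efficiently from weak agnostic learning \cite{HKRR18,GKR22,GHK23}.

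With $k$ labels the standard algorithms take time exponential in $k$. Gopalan, Hu and Rothblum \cite{GHR24} asked which strong guarantees can be obtained in time polynomial in $k$. They also asked for a general framework that separates the feasible guarantees from the infeasible ones, with efficient multi-class loss minimization as a motivating goal.

\paragraph{Multi-class calibration.} Their results, and later ones, leave the following picture.
\begin{itemize}
\item Smooth calibration of all binary questions about the label can be audited in polynomial time at fixed error \cite{GHR24}. This does not by itself protect a decision maker whose action is a discontinuous function of the prediction.
\item The notions that do protect her are hard to audit. Testing canonical calibration takes exponentially many samples. Decision calibration \cite{ZKS21} needs few samples, but auditing it is as hard as agnostically learning halfspaces, already for two actions \cite{GHR24}.
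\item The multi-class omnipredictor of \cite{HTY26} uses about $\eps^{-(k+1)}$ samples, and several natural families of losses have exponential sample lower bounds \cite{SC26}.
\end{itemize}
This leads to the question we study.
\begin{center}
\emph{For which families of decision problems can a calibrated omnipredictor be learned\\ in time polynomial in $k$, and what is the polynomial?}
\end{center}

\subsection{Our Contributions}

\paragraph{Calibrated omniprediction.} We fix a family $\mL$ of losses, a class $\mC$ of policies and a collection $\mG$ of groups. We seek one randomized predictor with canonical calibration error at most $\alpha$. For each loss, some post-processing of its predictions should have regret at most $\eps$ on every group, relative to every policy. We allow a further additive error $\alpha$, measured over the whole population. Since the predictor is calibrated, simply best responding to it gives the usual omniprediction guarantee.

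The complexity of this task turns out to be determined by a problem that involves neither features nor calibration. A decision maker knows her loss, sees $m$ independent labels from an unknown distribution, and picks an action. Let $m_\mL(\eps)$ be the least $m$ for which she can ensure expected regret $\eps$, for every loss in $\mL$ and every distribution. Textbook results \cite{SB14} give the following bounds, none of which depends on $k$.
\begin{center}
\begin{tabular}{ll}
\hline
Family of losses & $m_\mL(\eps)$\\
\hline
at most $N$ actions & $O(\log N/\eps^2)$\\
$\{0,1\}$-valued, with VC dimension at most $d$ & $O(d/\eps^2)$\\
convex and $1$-Lipschitz on a Euclidean unit ball of any dimension & $O(1/\eps^2)$\\
squared loss & $O(1/\eps)$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}[Informal statement of Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:intro-main}
Let $\mL$ be any family closed under relabeling, and suppose that $m=m_\mL(\eps)$ is finite and positive. For every small enough constant $\alpha$, the sample complexity of calibrated omniprediction is
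\[
\tilde\Theta\big(k^{m+1}\big).
\]
The upper bound is attained in time $k^{O(m)}$, given a weak agnostic learner. The lower bound holds for a list of $O(\log k)$ policies and groups. If $m_\mL(\eps)=\infty$, no fixed exponent suffices for all $\alpha$.
\end{theorem}

Thus the strongest notion of calibration, together with omniprediction, is available in polynomial time for each family in the table when its parameters are fixed. For $N$ actions the exponent is $\Theta(\log N/\eps^2)$, and this remains true without groups (Corollary \ref{cor:N}).

The algorithm learns a model $v(x)\in\Delta_k$, draws $m$ synthetic labels $\tau$ from $v(x)$, and predicts the true distribution of the label given $\tau$. There are only $k^m$ tuples, so this last step can be calibrated directly. If the model were correct, $\tau$ would be a training set large enough for every decision maker. We train the model until its errors are invisible to someone who sees $\tau$. The algorithm never has to test an arbitrary predictor, which is why the auditing lower bounds of \cite{GHR24} do not apply to it.

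The lower bound shows that this procedure cannot be improved. On an instance built from a Reed--Solomon code, every calibrated predictor learned from $o(k^{m+1})$ samples is no more useful than $m-1$ labels.

\paragraph{Omniprediction without calibration.} One might hope to do better by giving up calibration. For $N$ actions this does reduce the sample complexity to a polynomial in $k$ and $N$, by combining decision calibration with multiaccuracy \cite{ZKS21,GHK23,NRRX25}. We show that the dependence on $N$ then reappears in the running time.

\begin{theorem}[Informal statement of Theorem \ref{thm:hard}]\label{thm:intro-hard}
For $1/\eps\le N\le 2^{\eps\sqrt k}$ and small $\eps$, omniprediction for $N$ actions has statistical query complexity $k^{\Omega(\eps^{-1/5}\log N)}$, even against a list of $k$ policies. It is also as hard as learning parity with noise (LPN) in dimension $\Omega(\eps^{-1/5}\log N\log k)$.
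\end{theorem}

In this instance any single loss is trivial to minimize: one tries each policy in the list. The difficulty comes entirely from serving all losses at once. For cost-sensitive classification, where a loss is an arbitrary $k\times k$ matrix, our algorithm takes time $k^{O(\log k)}$ at constant error. Polynomial time would give LPN circuits of size $2^{O(\sqrt n)}$, whereas the best known bound is $2^{O(n/\log n)}$ \cite{BKW03}. If LPN requires size $2^{n^{1-o(1)}}$, the complexity is $k^{(\log k)^{1\pm o(1)}}$.

The proof treats a best response as a Merlin--Arthur protocol. The action is Merlin's proof, and the random label is Arthur's check. A decision maker with $N$ actions can in this way compute a secret parity of about $\log N\log k$ bits of the prediction, and small perturbations of the prediction do not disturb her.

\paragraph{A dichotomy.} With two natural closure properties, the learning curve also decides feasibility when neither calibration nor groups are required.

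\begin{theorem}[Informal statement of Theorem \ref{thm:dichotomy}]
Let $\mL$ be closed under deleting actions and under randomized relabeling. If $m_\mL(\eps)$ is finite for all $\eps>0$, then omniprediction takes polynomial time at every fixed error. Otherwise it requires super-polynomially many samples at some fixed error.
\end{theorem}

\paragraph{What remains open.} Our predictors are randomized, and our lower bounds allow randomization. We do not know whether deterministic predictors attain the same exponent. In Theorem \ref{thm:intro-main} the constant $\alpha$ in the lower bound depends on $\mL$ and $\eps$. Without calibration, our upper and lower bounds agree in their dependence on $k$ and $N$, but have different powers of $1/\eps$ in the exponent.

\subsection{Further Discussion of Related Work}

The closest work is \cite{GHR24}, from which we take both the question and a technique. Their reduction from auditing to agnostic learning uses a fair coin to choose between a true and a predicted label, and then conditions on the label. Lemma \ref{lem:audit} applies this reduction to tuples of labels. The condition that it enforces is a form of low-degree multicalibration \cite{GKSZ22}. Our analysis follows the loss outcome indistinguishability argument of \cite{GHK23}, and our guarantee for groups is in the style of \cite{RY21}.

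Hu, Tian and Yang \cite{HTY26} obtain multi-class omnipredictors from predictors that are both calibrated and multiaccurate. They note that this route must be exponential in $k$, by a bound of Hu and Vadhan \cite{HV25}. We avoid that bound because our multiaccurate model and our calibrated predictor are different objects. Farina and Perdomo \cite{FP26} reduce multi-class omniprediction to online learning over loss and hypothesis tests. The paper \cite{SC26}, and concurrent work of Hu, Luo, Schneider and Yang discussed there, prove impossibility results and exponential sample lower bounds for multi-class omniprediction. The negative half of our dichotomy is of the same kind. Its contribution is to locate the boundary for all families with the stated closure properties.

In online forecasting without features, Peng \cite{Pen25} and Fishelson et al.\ \cite{FGMS25} achieve canonical calibration in $k^{\tilde O(1/\eps^2)}$ rounds. There the difficulty is an adversarial sequence, and there are no policies to compete with. Rivkin et al.\ \cite{RDK26} identify computational efficiency in high dimensions as a central open issue in forecasting for all downstream agents.

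Several other ideas have earlier sources. Replacing a posterior by a few samples from it is used in algorithmic signaling \cite{CCD15}. Adding noise to turn smooth calibration into a guarantee for decisions is studied for binary labels in \cite{HWY25}. The decomposition in Lemma \ref{lem:pool} is a simple case of the one used in lifting theorems \cite{GLM16}. The protocol in Section \ref{sec:hard} is that of Aaronson and Wigderson \cite{AW09}, with algebraic-geometry codes as in Rubinstein \cite{Rub18}. In the other direction, our upper bound parallels Klauck's amplification of Merlin--Arthur protocols \cite{Kla03}.

\subsection{Organization}

Section \ref{sec:defs} gives the definitions. Section \ref{sec:upper} presents the algorithm, and Section \ref{sec:lower} proves that its exponent is optimal. Section \ref{sec:hard} proves the computational lower bound, and Section \ref{sec:dichotomy} proves the dichotomy.

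\section{Calibration, Omniprediction and Learning Curves}\label{sec:defs}

Examples $(x,y)\in\X\times[k]$ are drawn from a distribution $\mD$, and $\y$ denotes the one-hot encoding of $y$. A \emph{predictor} is a randomized map from $\X$ to the simplex $\Delta_k$, whose coins are independent of the example. We write $p$ both for the predictor and for its random output on $x$. Its canonical calibration error is
\[
\ECE(p)=\E\big\|\E[\y\mid p]-p\big\|_1 .
\]

\paragraph{Losses.} A \emph{loss} on $k$ labels is a function $\ell:A\times[k]\to[0,1]$ whose rows $\ell(a,\cdot)$ form a compact set. For $v\in\Delta_k$ put
\[
\ell(a,v)=\sum_i v_i\,\ell(a,i),\qquad \reg_\ell(a,v)=\ell(a,v)-\min_{a'\in A}\ell(a',v).
\]
Let $\br_\ell(v)$ be an action of zero regret. All our results hold for any fixed way of breaking ties. A family $\mL$ may contain losses on different numbers of labels; in a problem with $k$ labels, only its losses on $k$ labels are used. The family is \emph{closed under relabeling} if, for every $\ell\in\mL$ on $r$ labels and every map $\pi:[k]\to[r]$, it contains $\ell^\pi(a,i)=\ell(a,\pi(i))$. We write $\mL_N$ for the family of all losses with action set $[N]$.

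\paragraph{Omniprediction.} A \emph{policy} maps $\X$ to actions. It is compared under those losses whose action set contains its range. A \emph{group} is a function $g:\X\to[0,1]$, and every collection $\mG$ of groups includes the constant $1$.

\begin{definition}[Omnipredictor \cite{GKR22,GHK23}]
A predictor $p$ is an $\eps$-omnipredictor for $(\mL,\mC)$ if $\E\,\ell(\br_\ell(p),y)\le\E\,\ell(c(x),y)+\eps$ for all $\ell\in\mL$ and $c\in\mC$.
\end{definition}

\begin{definition}[Calibrated omnipredictor]
A predictor $p$ is a calibrated $(\eps,\alpha)$-omnipredictor for $(\mL,\mC,\mG)$ if $\ECE(p)\le\alpha$ and every $\ell\in\mL$ has a randomized post-processing $\kappa_\ell$ with
\begin{equation}\label{eq:omni}
\E\big[g(x)\big(\ell(\kappa_\ell(p),y)-\ell(c(x),y)\big)\big]\le\eps\,\E[g(x)]+\alpha
\qquad\text{for all }g\in\mG,\ c\in\mC .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:br}
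A calibrated $(\eps,\alpha)$-omnipredictor is an $(\eps+2\alpha)$-omnipredictor.
\end{lemma}
\begin{proof}
Let $\bar p=\E[\y\mid p]$. Every action satisfies $|\ell(a,p)-\ell(a,\bar p)|\le\frac12\|p-\bar p\|_1$, so $\reg_\ell(\br_\ell(p),\bar p)\le\|p-\bar p\|_1$. Hence the expected loss of $\br_\ell(p)$ exceeds that of $\kappa_\ell(p)$ by at most $\ECE(p)$. Now take $g=1$ in \eqref{eq:omni}.
\end{proof}

\begin{definition}[Learning curve]
For a loss $\ell$ on $k$ labels and $m\ge0$, let
\[
R_m(\ell)=\min_L\ \max_{v\in\Delta_k}\ \E_{\tau\sim v^{\otimes m}}\reg_\ell(L(\tau),v),
\]
where $L$ ranges over randomized maps $[k]^m\to A$. Let $m_\mL(\eps)$ be the least $m$ such that $R_m(\ell)\le\eps$ for all $\ell\in\mL$, or $\infty$ if there is none.
\end{definition}

A rule $L$ matters only through its expected loss vector at each $\tau$. The rules therefore form a compact convex set, and the minimum is attained.

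\paragraph{Agnostic learning.} Let $\mH$ be a class of functions $\X\to[-1,1]$. An \emph{$(\alpha,\beta)$ weak agnostic learner} for $\mH$ receives samples $(x,z)\in\X\times\{\pm1\}$. If $\sup_{h\in\mH}|\E[zh(x)]|\ge\alpha$, then with probability at least $2/3$ it returns $h':\X\to[-1,1]$ with $\E[zh'(x)]\ge\beta$. Its time bound also covers evaluating $h'$. As in \cite{GHK23}, we need a learner for a class that includes the losses of the policies:
\begin{equation}\label{eq:H}
\mH\ \supseteq\ \mG\cup\{x\mapsto g(x)\,\ell(c(x),i):\ g\in\mG,\ \ell\in\mL,\ c\in\mC,\ i\in[k]\}.
\end{equation}

When $\mC$ and $\mG$ are explicit lists and each policy takes at most $N$ values, such a learner exists whatever $\mL$ is. Take $\mH$ to be all functions $g(x)f(c(x))$ with $|f|\le1$. The supremum is attained at one of the at most $|\mG||\mC|2^N$ functions with $f$ sign-valued. To maximize empirical correlation, enumerate the pairs $(g,c)$ and choose each sign separately. By Hoeffding's inequality this is an $(\alpha,\alpha/2)$ learner with $O((N+\log(|\mG||\mC|))/\alpha^2)$ samples.

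\section{Efficient Calibrated Omniprediction}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $m\ge1$ and $\alpha,\delta\in(0,1/2)$. Suppose that a class satisfying \eqref{eq:H} has an $(\alpha/8,\beta)$ weak agnostic learner with $n_0$ samples and time $T_0$. There is an algorithm that uses
\[
n=k^{m+1}\,n_0\cdot\poly\big(m,\log k,1/\alpha,1/\beta,\log(1/\delta)\big)
\]
samples and, with probability at least $1-\delta$, returns a predictor with $\ECE(p)\le\alpha$ that satisfies \eqref{eq:omni} with $\eps=R_m(\ell)$ for each $\ell\in\mL$. Training and evaluation take time $\poly(n,T_0)$.
\end{theorem}

For $m\ge m_\mL(\eps)$ the output is a calibrated $(\eps,\alpha)$-omnipredictor. Note that $\alpha$ does not enter the exponent.

Fix a deterministic model $v:\X\to\Delta_k$ and consider the following experiment. Draw $(x,y)\sim\mD$. Given $x$, independently draw $\tau\sim v(x)^{\otimes m}$, a label $\tilde y\sim v(x)$ and a uniform sign $z$. Define the \emph{cell} $u\in[k]^{m+1}$ to be $(\tau,y)$ if $z=1$ and $(\tau,\tilde y)$ otherwise. For every bounded $f$,
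\begin{equation}\label{eq:coin}
\E f(x,\tau,y)-\E f(x,\tau,\tilde y)=2\,\E[z\,f(x,u)].
\end{equation}
We measure the error of the model by
\[
\Gamma(v)=\E_u\ \sup_{h\in\mH}\big|\E[z\,h(x)\mid u]\big| .
\]
The first lemma shows that small $\Gamma(v)$ makes $\tau$ a good training set. The second shows that $\Gamma(v)$ can be audited.

\begin{lemma}\label{lem:oi}
Let $\ell\in\mL$, and let the rule $L$ attain $R_m(\ell)$. For all $g\in\mG$ and $c\in\mC$,
\[
\E\big[g(x)\big(\ell(L(\tau),y)-\ell(c(x),y)\big)\big]\le R_m(\ell)\,\E[g(x)]+4\Gamma(v).
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:coin} to $f_1(x,\tau,i)=g(x)\E\,\ell(L(\tau),i)$, where the expectation is over the coins of $L$, and to $f_2(x,\tau,i)=g(x)\ell(c(x),i)$. In a fixed cell, $f_1$ is $g$ times a number in $[0,1]$, and $f_2$ belongs to $\mH$. So replacing $y$ by $\tilde y$ changes each of the two terms by at most $2\Gamma(v)$. After this replacement, the conditional expectation given $x$ is
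\[
g(x)\E_{\tau\sim v(x)^{\otimes m}}\big[\ell(L(\tau),v(x))-\ell(c(x),v(x))\big]\le g(x)R_m(\ell).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:audit}
Let $K=k^{m+1}$ and $\delta'\in(0,1/2)$. There is a procedure that uses $Kn_0\poly(1/\alpha,1/\beta,\log(K/\delta'))$ samples and, with probability at least $1-\delta'$, does one of the following. Either it correctly reports that $\Gamma(v)\le\alpha/4$, or it returns $w:\X\to[-1,1]^k$ with $\E\ip{\y-v(x)}{w(x)}\ge\alpha\beta/32$.
\end{lemma}
\begin{proof}
Let $n_1=O((n_0+\beta^{-2})\log(K/\delta'))$, and run the experiment $O(Kn_1/\alpha)$ times. In each cell $u$ that receives at least $n_1$ examples, run the weak learner on $O(\log(K/\delta'))$ disjoint batches of pairs $(x,z)$. Use the remaining examples to estimate the correlation of each output within $\beta/4$. Let $h_u$ be an output whose estimate is at least $3\beta/4$. If there is none, or if the cell has too few examples, let $h_u=0$.

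Call a cell \emph{good} if it has probability at least $\alpha/(16K)$ and $\sup_h|\E[zh(x)\mid u]|\ge\alpha/8$. By Chernoff and union bounds, with probability at least $1-\delta'/2$ we have $\E[zh_u(x)\mid u]\ge0$ in every cell and $\E[zh_u(x)\mid u]\ge\beta/2$ in every good cell. Also
\[
\Gamma(v)\le\alpha/8+\alpha/16+\Pr[u\text{ is good}].
\]
Hence $\Gamma(v)>\alpha/4$ implies $\E[zh_u(x)]>\alpha\beta/32$.

Estimate $\E[zh_u(x)]$ within $\alpha\beta/128$ on fresh samples, with failure probability $\delta'/2$. If the estimate is below $3\alpha\beta/128$, report that $\Gamma(v)\le\alpha/4$. Otherwise $\E[zh_u(x)]\ge\alpha\beta/64$, and we return
\[
w_i(x)=\E_{\tau\sim v(x)^{\otimes m}}h_{(\tau,i)}(x).
\]
By \eqref{eq:coin}, $\E\ip{\y-v(x)}{w(x)}=2\,\E[zh_u(x)]\ge\alpha\beta/32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\rho=\alpha\beta/32$, and start from the model that is uniform on $[k]$. Whenever Lemma \ref{lem:audit} returns $w$, replace $v$ by the model $v'_i(x)\propto v_i(x)e^{\rho w_i(x)}$. By Hoeffding's lemma,
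\[
\ln\frac{v_y(x)}{v'_y(x)}=\ln\sum_iv_i(x)e^{\rho w_i(x)}-\rho\,w_y(x)\le\frac{\rho^2}{2}-\rho\ip{\y-v(x)}{w(x)} .
\]
So each update lowers the expected log loss by at least $\rho^2/2$. That loss starts at $\ln k$ and is nonnegative. The process therefore ends within $T=1+2\ln k/\rho^2$ calls, at a model with $\Gamma(v)\le\alpha/4$. We use fresh samples and $\delta'=\delta/(2T)$ in each call.

Let $P$ be the law of $(\tau,y)$ for the final model. Its empirical estimate $\hat P$ from $O((k^{m+1}+\log(1/\delta))/\alpha^2)$ fresh samples has $\|\hat P-P\|_1\le\alpha/4$ with probability at least $1-\delta/2$. Let $p_\tau$ be the conditional law of $y$ given $\tau$ under $\hat P$, chosen arbitrarily if $\tau$ was not seen. The triangle inequality gives
\[
\sum_\tau P(\tau)\,\big\|p_\tau-\E[\y\mid\tau]\big\|_1\le\|\hat P-P\|_1+\sum_\tau|\hat P(\tau)-P(\tau)|\le\alpha/2 .
\]
Move each $p_\tau$ by at most $\alpha/2$ within the simplex so that these vectors are distinct. On input $x$, the predictor draws $\tau\sim v(x)^{\otimes m}$ and outputs $p_\tau$. Then $\ECE(p)\le\alpha$. The post-processing $\kappa_\ell$ recovers $\tau$ from $p_\tau$ and applies the rule $L$, so Lemma \ref{lem:oi} gives \eqref{eq:omni}.

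To evaluate the model at $x$, replay the updates in order. Each update requires $k^{m+1}$ hypothesis evaluations and $\poly(k^{m+1})$ arithmetic operations. This gives the time bound.
\end{proof}

\section{Sample Complexity of Calibrated Omniprediction}\label{sec:lower}

We now show that the exponent in Theorem \ref{thm:upper} is optimal for every family. In this section, constants may depend on everything except $k$.

\begin{theorem}\label{thm:lower}
Let $\mL$ be closed under relabeling, let $\eps>0$, and let $m$ be an integer with $1\le m\le m_\mL(\eps)$. There is $\alpha>0$ such that the following holds for all large $k$. There are lists $\mC$ and $\mG$ of size $O(\log k)$, with each policy taking $O(1)$ values, for which learning a calibrated $(\eps,\alpha)$-omnipredictor with probability $2/3$ under every distribution requires $\Omega(k^{m+1})$ samples.
\end{theorem}

For these lists, Theorem \ref{thm:upper} and the learner of Section \ref{sec:defs} use $\tilde O(k^{m+1})$ samples. We derive Theorem \ref{thm:lower} from a statement about a single loss. For $\omega\in[r]^t$, let $\bar\omega\in\Delta_r$ be its empirical distribution.

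\begin{proposition}\label{prop:lower}
Let $\ell$ be a loss on $r$ labels, let $t\ge m\ge1$ and $\eps,\Delta>0$, and let $Q$ be a distribution on $[r]^t$. Suppose that for every $J\subseteq[t]$ with $|J|<m$ and every map $a:[r]^J\to A$,
\begin{equation}\label{eq:bayes}
\E_{\omega\sim Q}\reg_\ell\big(a(\omega_J),\bar\omega\big)\ge\eps+\Delta .
\end{equation}
Then the conclusion of Theorem \ref{thm:lower} holds for the relabelings of $\ell$. If $Q$ is uniform, only the constant group is needed.
\end{proposition}

\paragraph{Constants.} Put $\gamma(\omega)=Q(\omega)/\max Q$ and $B=\Delta r^{-t}/(2\max Q)$, so that $0<B\le1/2$. Choose $\xi\in(0,1)$ with
\[
2\xi+r^t\sqrt{(t+2)\xi}\le B/2 .
\]
Set $\eta=\Delta/4$, $\zeta=B/12$, $\theta_0=\zeta^2\xi^t$ and $\alpha=\min\{B/5,\ \eta\theta_0/8\}$.

\paragraph{The distribution.} Choose a prime $q>t$ with $(t+2)q\le k$ and $q=\Omega(k)$. The feature $x$ is a uniformly random polynomial of degree less than $m$ over $\F_q$. There are $tq$ \emph{main} labels $(j,z)\in[t]\times\F_q$ and $2q$ \emph{side} labels $(i,b)\in[q]\times\{0,1\}$. Any other label has probability zero. The distribution depends on hidden bits $\sigma_{x,i}$, one for each polynomial $x$ and each $i\in[q]$. With probability $1-\eta$ the label is the main label $(j,x(j))$ for a uniform $j$. Otherwise it is the side label $(i,\sigma_{x,i})$ for a uniform $i$.

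\paragraph{The benchmark.} A \emph{coloring} $\pi$ maps the main labels to $[r]$, and all other labels to $1$. Fix a list of $O(\log k)$ colorings with the following property: for any set of at most $2t$ main labels, their colors under a random member of the list are within total variation distance $\xi$ of uniform. Independent random colorings have this property, by Hoeffding's inequality and a union bound. For each $\pi$ in the list, define
\[
\omega_\pi(x)=\big(\pi(j,x(j))\big)_{j\in[t]},\qquad
c_\pi(x)=\br_\ell\big(\bar\omega_\pi(x)\big),\qquad
g_\pi(x)=\gamma\big(\omega_\pi(x)\big).
\]
These are the policies and groups. If $Q$ is uniform, then $g_\pi=1$.

For a predictor, let $\mu_p$ be the conditional law of $x$ given the output $p$, and put
\[
\theta=\E_p\max_x\mu_p(x).
\]
This is the best probability of guessing $x$ from the prediction. For a fixed predictor it does not depend on $\sigma$. The next two lemmas show that low regret forces $\theta$ to be large, and that calibration then requires many samples.

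\begin{lemma}\label{lem:pool}
If a predictor satisfies \eqref{eq:omni} for some $\sigma$, then $\theta>\theta_0$.
\end{lemma}
\begin{proof}
Let $\psi(a,\omega)=\gamma(\omega)\big(\reg_\ell(a,\bar\omega)-\eps-\Delta/2\big)$, which lies in $[-1,1]$. Given $x$, the expectation of $\ell^\pi(a,y)-\ell^\pi(c_\pi(x),y)$ is at least $\reg_\ell(a,\bar\omega_\pi(x))-2\eta$. So \eqref{eq:omni} gives, for each $\pi$ in the list, a post-processing $\kappa_\pi$ with
\begin{equation}\label{eq:psi}
\E\,\psi\big(\kappa_\pi(p),\omega_\pi(x)\big)\le\alpha .
\end{equation}
Suppose that $\theta\le\theta_0$. We show that the average of the left side over $\pi$ is at least $B/4$, which is a contradiction.

\emph{Step 1: decomposing the posterior.} By Markov's inequality, $\max_x\mu_p(x)<\zeta\xi^t$ except with probability $\zeta$. Fix such an output and write $\mu=\mu_p$. Start with $U=\X$, and repeat the following while $\mu(U)\ge\zeta$. Choose a maximal set $J\subseteq[t]$ for which some $z\in\F_q^J$ satisfies
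\[
\mu(S)\ge\xi^{|J|}\mu(U),\qquad\text{where } S=\{x\in U: x(j)=z_j\text{ for all }j\in J\}.
\]
The empty set qualifies, so $J$ exists. Call $S$ a \emph{piece} and remove it from $U$.

Every piece has $|J|<m$. Otherwise it would consist of a single polynomial of mass at least $\zeta\xi^t$. By maximality, for $j\notin J$ each value of $x(j)$ has probability less than $\xi$ under $\mu(\cdot\mid S)$. The pieces cover all but $\zeta$ of the mass.

\emph{Step 2: a piece reveals only the colors in $J$.} Fix a piece. Let $F_\pi$ be the law of $\omega_\pi(x)$ for $x\sim\mu(\cdot\mid S)$. Let $F'_\pi$ be the law on $[r]^t$ that has coordinate $j$ equal to $\pi(j,z_j)$ for $j\in J$ and is uniform elsewhere. For each $\omega$,
\[
\big(F_\pi(\omega)-F'_\pi(\omega)\big)^2=\E_{x,x'}\big(\one[\omega_\pi(x)=\omega]-F'_\pi(\omega)\big)\big(\one[\omega_\pi(x')=\omega]-F'_\pi(\omega)\big),
\]
where $x,x'$ are independent draws from the piece. Except with probability $t\xi$, they differ at every $j\notin J$. In that case, for a fully random coloring, the two factors are independent and have mean zero given the colors $\pi(j,z_j)$. Their product lies in $[-1,1]$ and depends on at most $2t$ colors, so passing to our list changes its mean by at most $2\xi$. Hence
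\[
\E_\pi\|F_\pi-F'_\pi\|_1\le r^t\sqrt{(t+2)\xi}.
\]

For a fully random coloring, \eqref{eq:bayes} gives
\[
\E_\pi\min_a\E_{\omega\sim F'_\pi}\psi(a,\omega)
=\frac{r^{-t}}{\max Q}\Big(\min_{a(\cdot)}\E_{\omega\sim Q}\reg_\ell(a(\omega_J),\bar\omega)-\eps-\frac\Delta2\Big)\ge B .
\]
Passing to our list again costs at most $2\xi$. By the choice of $\xi$,
\[
\E_\pi\min_a\E_{\omega\sim F_\pi}\psi(a,\omega)\ge B/2 .
\]

\emph{Step 3: averaging.} Given $p$ and $\pi$, the action $\kappa_\pi(p)$ is independent of $x$, so the last bound applies to it on each piece. The exceptional outputs and the uncovered mass have total probability at most $2\zeta$, and there $\psi\ge-1$. The average of the left side of \eqref{eq:psi} is therefore at least $(1-2\zeta)B/2-2\zeta\ge B/2-3\zeta=B/4$.
\end{proof}

\begin{lemma}\label{lem:ece}
Draw $\sigma$ uniformly, and run any algorithm on $n\le\theta_0q^{m+1}/2$ samples. The probability that its output has both $\theta>\theta_0$ and $\ECE\le\alpha$ tends to zero as $q\to\infty$.
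\end{lemma}
\begin{proof}
Condition on the sample and on the algorithm's coins, and suppose that $\theta>\theta_0$. Each example reveals at most one bit of $\sigma$, and the unrevealed bits remain independent and uniform. Let $f(x)$ be the fraction of indices $i$ for which $\sigma_{x,i}$ is revealed. Then $\E f(x)\le n/q^{m+1}\le\theta_0/2$.

Fix an output $p$, and let $x_p$ maximize $\mu_p$. The side label $(i,1)$ has conditional probability $(\eta/q)\sum_x\mu_p(x)\sigma_{x,i}$. If $\sigma_{x_p,i}$ is unrevealed, averaging over this one bit shows that the expected distance of this probability from any fixed number is at least $\eta\mu_p(x_p)/(2q)$. Summing over $i$ and averaging over $p$,
\[
\E_\sigma\ECE\ \ge\ \frac\eta2\,\E_p\big[\mu_p(x_p)(1-f(x_p))\big]\ \ge\ \frac\eta2\big(\theta-\E f(x)\big)\ \ge\ \frac{\eta\theta_0}{4}\ \ge\ 2\alpha .
\]
Flipping one of the $q^{m+1}$ bits changes $\ECE$ by at most $2\eta/q^{m+1}$. McDiarmid's inequality now shows that $\ECE>\alpha$ with probability $1-o(1)$.
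\end{proof}

Proposition \ref{prop:lower} follows from the two lemmas, since $q=\Omega(k)$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
As $m-1<m_\mL(\eps)$, some $\ell\in\mL$, say on $r$ labels, has $R_{m-1}(\ell)=\eps+2\Delta$ with $\Delta>0$. Expected regret is affine in the rule and continuous in the distribution. By the minimax theorem, there is a prior on $v\in\Delta_r$ under which every rule that sees $m-1$ labels has expected regret at least $\eps+2\Delta$. Let $Q$ be the law of $\omega\sim v^{\otimes t}$, with $v$ drawn from this prior. For every action,
\[
|\reg_\ell(a,\bar\omega)-\reg_\ell(a,v)|\le\|\bar\omega-v\|_1,
\]
and the right side has expectation at most $\sqrt{r/t}$. So \eqref{eq:bayes} holds for $t\ge\max\{m,r/\Delta^2\}$, and Proposition \ref{prop:lower} applies.
\end{proof}

The groups serve only to simulate an arbitrary prior. For losses with $N$ actions they are unnecessary.

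\begin{corollary}\label{cor:N}
Let $N\ge2$, $\eps\le1/64$ and $\mG=\{1\}$, and let $\alpha>0$ be small enough in terms of $N$ and $\eps$. As $k\to\infty$, calibrated $(\eps,\alpha)$-omniprediction for $\mL_N$, against lists of at most $k$ policies, has sample and time complexity $k^{\Theta(\log N/\eps^2)}$. The constants in the exponent are absolute.
\end{corollary}
\begin{proof}
Empirical risk minimization gives $R_m(\ell)\le\sqrt{\ln N/(2m)}$, so the upper bound follows from Theorem \ref{thm:upper}.

For the lower bound, let $d=\lfloor\log_2N\rfloor$ and $t=\lfloor d/(256\eps^2)\rfloor\ge16d$. Take labels $(i,b)\in[d]\times\{\pm1\}$, actions $a\in\{\pm1\}^d$ and loss $(1-a_ib)/2$, repeating actions to fill $[N]$. Let $Q$ be uniform, and let $S_i$ be the sum of the signs of the entries of $\omega$ that have index $i$. Then
\[
\reg_\ell(a,\bar\omega)=\frac1{2t}\sum_i\big(|S_i|-a_iS_i\big).
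\]
We have $\E S_i^2=t/d$ and $\E S_i^4\le4(t/d)^2$, so H\"older's inequality gives $\E|S_i|\ge\frac12\sqrt{t/d}$. If $a$ depends only on $\omega_J$ and $|J|\le t/16$, then $\E[a_iS_i]\le\sqrt{|J|/d}\le\frac14\sqrt{t/d}$. The expected regret is thus at least $\frac18\sqrt{d/t}\ge2\eps$. Apply Proposition \ref{prop:lower} with $\Delta=\eps$ and $m=\lfloor t/16\rfloor+1$.
\end{proof}

\section{Computational Lower Bound for Omniprediction}\label{sec:hard}

We now drop both calibration and groups. A statistical query (SQ) algorithm \cite{Kea98} accesses $\mD$ by asking for the means of functions with values in $[-1,1]$, which it receives up to an additive tolerance. The problem $\mathrm{LPN}_n$ is to distinguish uniform samples $(x,b)\in\F_2^n\times\F_2$ from samples in which $x$ is uniform and $b$ equals $\ip{\sigma}{x}$ flipped with probability $1/8$. Here $\sigma$ is a uniformly random secret.

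\begin{theorem}\label{thm:hard}
There is an absolute constant $\eps_0>0$ with the following property. Let $\eps\le\eps_0$, $N\ge1/\eps$ and $k\ge(\log_2N)^2/\eps^2$. There are $n=\Omega(\eps^{-1/5}\log N\log k)$ and a list $\mC$ of at most $k$ policies $\F_2^n\to[N]$, each of circuit size $\poly(k)$, such that the following hold for any algorithm that learns an $\eps$-omnipredictor for $(\mL_N,\mC)$ with probability $2/3$ whenever $x$ is uniform.
\begin{enumerate}
\item If it is an SQ algorithm with tolerance $2^{-n/3}$, it makes more than $2^{n/3}/10$ queries.
\item If it and its predictor run in time $T$, then a circuit of size $\poly(T,k)$ solves $\mathrm{LPN}_n$ with advantage at least $1/4$.
\end{enumerate}
\end{theorem}

We construct a reference predictor $p^*$. When the labels hide no parity, every omnipredictor must be close to $p^*$. When they hide one, no omnipredictor can be. The construction uses an encoding from which inner products can be recovered robustly. We write $*$ for the coordinatewise product.

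\begin{lemma}\label{lem:code}
Let $\delta_0=1/10240$. For every $t\ge1$ there are an integer $d\ge\delta_0t$, linear maps $E,E':\F_2^d\to\F_2^t$ and a linear functional $\lambda:\F_2^t\to\F_2$ such that:
\begin{enumerate}
\item $\lambda(E(x)*E'(\sigma))=\ip{\sigma}{x}$ for all $x,\sigma\in\F_2^d$;
\item if $W$ is the span of all the products $E(x)*E'(\sigma)$, then every $w\in W$ with $\lambda(w)=1$ has Hamming weight at least $\delta_0t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t<10240$, take $d=1$ and use a single coordinate. Otherwise let $d$ be the largest power of $16$ with $640d\le t$. The tower of Garcia and Stichtenoth \cite{GS96} contains a function field over $\F_{256}$ with genus at most $d$ and at least $15d$ rational places. Fix one place $P_\infty$, and evaluate functions at $10d$ other places.

By Riemann--Roch, the functions whose only pole is at $P_\infty$, with order at most $2d$, form a space of dimension greater than $d$. Evaluation is injective on this space. So there is a set $I$ of $d$ evaluation places, and a linear map $x\mapsto f_x$ into this space, such that $f_x$ takes the values $x$ on $I$. Any sum of products $f_xf_\sigma$ has pole order at most $4d$. If it is nonzero, it is therefore nonzero at $6d$ or more of the evaluation places.

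Write field elements as $8$-bit vectors. For each place $P$ and each $(b,b')\in[8]^2$, create a coordinate in which $E(x)$ is bit $b$ of $f_x(P)$ and $E'(\sigma)$ is bit $b'$ of $f_\sigma(P)$. Pad with zeros to length $t$. The value $f_x(P)f_\sigma(P)$ is an $\F_2$-linear function of the $64$ coordinates of $E(x)*E'(\sigma)$ that belong to $P$. Define $\lambda$ by summing these linear functions over $I$ and then applying an $\F_2$-linear map $\F_{256}\to\F_2$ that fixes $1$. This gives the first property. If $w\in W$ and $\lambda(w)=1$, then the corresponding sum of products is nonzero, so $w$ has weight at least $6d\ge\delta_0t$.
\end{proof}

\paragraph{The instance.} Set $\eps_0=\delta_0/55000$. Let $t,s,r$ be positive integers with $ts2^r+2\le k$, and let $n=dsr$. View $x,\sigma\in\F_2^n$ as $d\times s\times r$ arrays. Apply $E$ to $x$, and $E'$ to $\sigma$, along the first index. This produces vectors $\hat x_{j,i},\hat\sigma_{j,i}\in\F_2^r$ for $j\in[t]$ and $i\in[s]$.

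The labels in use are the triples $(j,i,z)\in[t]\times[s]\times\F_2^r$ and two more labels $\star_0,\star_1$. Given a pair $(x,b)$, generate a label as follows. With probability $1/2$ output $(j,i,\hat x_{j,i})$ for a uniform $(j,i)$, and otherwise output $\star_b$. Uniform pairs give a distribution $\mD_{\rm null}$, and LPN pairs with secret $\sigma$ give $\mD_\sigma$. Let $p^*(x)$ be the law of $y$ given $x$ under $\mD_{\rm null}$. Call a prediction at $x$ \emph{close} if its $\ell_1$ distance from $p^*(x)$, summed over the labels in use, is at most $\delta_0/(20s^2)$.

The list $\mC$ consists of one constant policy and the $s2^r$ policies
\[
c_{i,h}(x)=\big(\ip{h}{\hat x_{j,i}}\big)_{j\in[t]}\in\F_2^t,\qquad i\in[s],\ h\in\F_2^r .
\]
We assume that $N\ge\max\{2^{t+2}+1,(s+1)^t\}$. The action sets below are identified with $[N]$, repeating actions as needed. Each has a \emph{default} action, which is the one played by the constant policy.

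\begin{lemma}\label{lem:force}
If $\eps\le\eps_0/s^4$, then every $\eps$-omnipredictor for $(\mL_N,\mC)$ under $\mD_{\rm null}$ is close with probability at least $0.9$.
\end{lemma}
\begin{proof}
Let $\rho=\delta_0/(500s^3)$. We use only losses for which some policy in $\mC$ is a best response to $p^*(x)$ at every $x$. For such a loss,
\begin{equation}\label{eq:pointwise}
\E\,\reg_\ell\big(\br_\ell(p),p^*(x)\big)\le\eps .
\end{equation}
Fix $i\in[s]$. Its \emph{blocks} are the $t$ sets $\{(j,i,z):z\in\F_2^r\}$ and the two sets $\{\star_0\},\{\star_1\}$. The $p^*(x)$-mass $\mu_S$ of a block $S$ does not depend on $x$. Say that $p$ is \emph{balanced} if $\sum_S|p(S)-\mu_S|\le\rho$.

\emph{The prediction is balanced.} Consider a loss whose default action always costs $1/2$, and that has an action for each $e\in\{\pm1\}^{t+2}$ with cost
\[
\frac12+\frac18\Big(\rho-\sum_Se_S\big(\one[y\in S]-\mu_S\big)\Big).
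\]
At $p^*(x)$ the default is optimal and each action $e$ has regret $\rho/8$. At an unbalanced $p$ the default is not optimal. By \eqref{eq:pointwise}, $p$ is unbalanced with probability at most $8\eps/\rho$.

\emph{The prediction has the right support.} Let $M$ be the $p$-mass of the labels $(j,i,z)$ with $z\ne\hat x_{j,i}$. Let $M_h$ be the $p$-mass of those with $\ip hz\ne\ip h{\hat x_{j,i}}$. For uniform $h$ we have $\E_hM_h=M/2$ and $M_h\le M$, so $\Pr_h[M_h\ge M/4]\ge1/3$.

For each $h$, consider the loss whose default always costs $\rho$, and in which action $a\in\F_2^t$ costs $\one[a_j\ne\ip hz]$ on $(j,i,z)$ and zero on all other labels. The policy $c_{i,h}$ has loss zero. Suppose that $p$ is balanced and that its best response has regret less than $\rho$ at $p^*(x)$. This response is then some $a\in\F_2^t$ with $\ell(a,p)\le\rho$. The blocks where $a$ differs from $c_{i,h}(x)$ have $p^*(x)$-mass less than $\rho$, and hence $p$-mass less than $2\rho$. It follows that $M_h<3\rho$.

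So if $p$ is balanced and $M\ge12\rho$, the regret averaged over $h$ is at least $\rho/3$. By \eqref{eq:pointwise}, this event has probability at most $3\eps/\rho$.

Take a union bound over $i$. With probability at least $1-11s\eps/\rho\ge0.9$, for every $i$ the prediction is balanced and has $M<12\rho$. Its distance from $p^*(x)$ is then at most $s(\rho+2\cdot12\rho)=\delta_0/(20s^2)$.
\end{proof}

\begin{lemma}\label{lem:secret}
Let $\sigma\ne0$. A predictor that is close with probability at least $0.8$ is not an $\eps_0$-omnipredictor for $(\mL_N,\mC)$ under $\mD_\sigma$.
\end{lemma}
\begin{proof}
The actions are the vectors $a\in\{0,\dots,s\}^t$ with $(a\bmod2)\in W$, and the default is $a=0$. Write $\lambda(a)$ for $\lambda(a\bmod2)$, and view bits as the real numbers $0$ and $1$. Define
\[
\ell\big(a,(j,i,z)\big)=\frac18\Big(\frac{a_j}{s}-\ip{\hat\sigma_{j,i}}{z}\Big)^2,\qquad
\ell(a,\star_b)=\one[b=\lambda(a)],
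\]
and let the loss be zero on unused labels. Let $a^*_j$ be the number of $i$ with $\ip{\hat\sigma_{j,i}}{\hat x_{j,i}}=1$. The vector $a^*\bmod2$ is the sum of the products in Lemma \ref{lem:code} over the $sr$ fibers of $x$ and $\sigma$. So $a^*$ is an action, and $\lambda(a^*)=\ip\sigma x$.

Under $p^*(x)$ the labels $\star_0$ and $\star_1$ are equally likely. Hence
\[
\ell(a,p^*(x))-\ell(a^*,p^*(x))=\frac1{16ts^2}\sum_j(a_j-a^*_j)^2 .
\]
By Lemma \ref{lem:code}, this is at least $\delta_0/(16s^2)$ whenever $\lambda(a)\ne\lambda(a^*)$. Replacing $p^*(x)$ by a close prediction changes the difference by at most $\delta_0/(20s^2)$. Every best response to a close prediction therefore has $\lambda(a)=\ip\sigma x$.

Under $\mD_\sigma$, best responding thus costs at least $0.8\cdot\frac12\cdot\frac78=0.35$. Since $\sigma\ne0$, the bit $b$ is uniform, and the constant policy costs at most $\frac1{16}+\frac14<0.32$.
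\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Take
\[
s=\big\lfloor(\eps_0/\eps)^{1/4}\big\rfloor,\qquad
t=\Big\lfloor\frac{\log N}{\log(8s+8)}\Big\rfloor,\qquad
r=\big\lfloor\tfrac12\log_2k\big\rfloor-1 .
\]
These are positive, $N\ge(8s+8)^t$, and $ts\le\sqrt k$, so the requirements of the construction hold. As $s/\log(8s+8)=\Omega(s^{4/5})$, we have $n\ge\delta_0tsr=\Omega(\eps^{-1/5}\log N\log k)$. Also $n\ge r\ge20$. Call a predictor \emph{faithful} if it is close with probability at least $0.9$. This property involves only the marginal of $x$, which is the same in all our distributions.

For the first claim, let $\phi$ be a query. Then
\[
\E_{\mD_\sigma}\phi-\E_{\mD_{\rm null}}\phi=\frac3{16}\,\E_x\Big[(-1)^{\ip\sigma x}\big(\phi(x,\star_0)-\phi(x,\star_1)\big)\Big].
\]
By Parseval's identity, at most $2^{2n/3}$ secrets make this exceed $2^{-n/3}$ in absolute value. Run the algorithm with exact answers from $\mD_{\rm null}$. By Lemma \ref{lem:force}, its output is faithful with probability at least $2/3$. If it makes at most $2^{n/3}/10$ queries, then all the answers are also valid for at least $90\%$ of the secrets. Now let $\sigma$ be random, and let the oracle for $\mD_\sigma$ give the null answer whenever that is valid. By Lemma \ref{lem:secret}, the algorithm fails with probability at least $\frac23(0.9-2^{-n})>\frac13$. This is a contradiction.

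For the second claim, convert the given pairs $(x,b)$ into examples and run the algorithm. Estimate the probability that its predictor is close, using $O(1)$ fresh points $x$, and accept if the estimate is at least $0.85$. This test needs only $p^*$, which is computable from the matrix of $E$. By Lemma \ref{lem:force} we accept uniform pairs with probability at least $0.66$. By Lemma \ref{lem:secret} we accept LPN pairs with probability at most $0.35$.
\end{proof}

\section{A Dichotomy for Families of Losses}\label{sec:dichotomy}

Call $\mL$ \emph{hereditary} if it is closed under two operations. The first restricts a loss to a nonempty finite set of its actions. The second is randomized relabeling: a loss $\ell$ on $r$ labels and a map $\pi:[k]\to\Delta_r$ give the loss $(a,i)\mapsto\ell(a,\pi(i))$.

\begin{theorem}\label{thm:dichotomy}
Let $\mL$ be hereditary, and consider $\eps$-omniprediction for $\mL$ against explicit lists of at most $k$ policies, each taking at most $k$ values.
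\begin{enumerate}
\item If $m_\mL(\eps)<\infty$ for all $\eps>0$, then for every fixed $\eps$ this problem can be solved in time $\poly(k)$.
\item Otherwise there is a fixed $\eps>0$ for which it requires $k^{\omega(1)}$ samples.
\end{enumerate}
\end{theorem}

The first part follows from Theorem \ref{thm:upper} and Lemma \ref{lem:br}. For the second, we show that the family contains a scaled copy of every decision problem.

\begin{lemma}\label{lem:universal}
Let $\mL$ be hereditary, with $m_\mL(\eps)=\infty$ for some $\eps>0$. There is $\gamma>0$ such that, for every $N$, there are $N$ actions and a number $s_0$ with the following property. Identifying these actions with $[N]$, the family $\mL$ contains $s_0+\gamma(\ell'-\frac12)$ for every $\ell'\in\mL_N$.
\end{lemma}
\begin{proof}
A set $Y$ of labels is \emph{$\gamma$-shattered} by $\ell$ if there are thresholds $(s_y)_{y\in Y}$ such that each $e\in\{\pm1\}^Y$ has an action $a$ with $e_y(\ell(a,y)-s_y)\ge\gamma$ for all $y\in Y$. We use the uniform convergence theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH97}. It gives $\gamma=\gamma(\eps)>0$ such that, if all $\gamma$-shattered sets have size at most $D$, then $\E\sup_a|\ell(a,\bar\tau)-\ell(a,v)|\le\eps$ for every $v$. Here $\tau\sim v^{\otimes m}$, and $m$ depends only on $D$ and $\eps$. Empirical risk minimization then gives $R_m(\ell)\le\eps$. So the losses in $\mL$ must $\gamma$-shatter arbitrarily large sets.

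By pigeonhole, some $\ell\in\mL$ shatters $2^N$ labels whose thresholds are all within $\gamma/2$ of one number $s_0$. Index these labels by $e\in\{\pm1\}^N$. For each $j\in[N]$, choose an action $a_j$ with $e_j(\ell(a_j,e)-s_0)\ge\gamma/2$ for all $e$. Consider the vectors $V_e=(\ell(a_j,e)-s_0)_{j\in[N]}$. For any $u\in\mathbb R^N$, taking $e$ to be the sign vector of $u$ gives $\ip u{V_e}\ge\frac\gamma2\|u\|_1$. By separation, their convex hull contains $[-\gamma/2,\gamma/2]^N$. Each column of $s_0+\gamma(\ell'-\frac12)$ is thus a mixture of columns of $\ell$, restricted to $a_1,\dots,a_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}, part 2]
The rescaling in Lemma \ref{lem:universal} preserves best responses and multiplies regret by $\gamma$. It therefore suffices to prove, for each fixed $t$, a lower bound of $k^{\Omega(t)}$ samples at error $\eps_0$ for $\mL_N$, where $N$ may be as large as we like.

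Use the instance of Section \ref{sec:hard} with $s=1$, $r=\lfloor\frac12\log_2k\rfloor-1$ and $N=\max\{2^n,2^{t+2}+1\}$. Then $n=\Omega(t\log k)$, and each policy takes at most $2^t$ values. Replace the parity $\ip\sigma x$ by a uniformly random function $f:\F_2^n\to\F_2$. With $o(2^{n/2})$ samples, no $x$ repeats with probability $1-o(1)$. The sample is then within total variation distance $o(1)$ of a sample from $\mD_{\rm null}$. By Lemma \ref{lem:force}, the output of a successful algorithm is faithful with probability at least $2/3-o(1)$.

Consider the loss with actions $x'\in\F_2^n$ and default $0$, defined by
\[
\ell\big(x',(j,1,z)\big)=\tfrac18\,\one[z\ne\hat x'_{j,1}],\qquad \ell(x',\star_b)=\one[b=f(x')],
\]
and equal to zero on unused labels. Every nonzero vector has inner product $1$ with some vector, so by Lemma \ref{lem:code} its image under $E$ has weight at least $\delta_0t$. At $p^*(x)$, each action $x'\ne x$ therefore costs at least $\delta_0/16$ more than the action $x$. So the best response to a close prediction is $x$ itself.

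As in Lemma \ref{lem:secret}, best responding to a faithful predictor costs at least $0.35$. With probability $1-o(1)$ the function $f$ takes each value on at most $51\%$ of the points, and then the constant policy costs less than $0.32$. The algorithm thus fails with probability at least $2/3-o(1)$, a contradiction.
\end{proof}

\begin{thebibliography}{NRRX25}\small

\bibitem[ABCH97]{ABCH97} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.

\bibitem[AW09]{AW09} S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory}, 2009.

\bibitem[BKW03]{BKW03} A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 2003.

\bibitem[CCD+15]{CCD15} Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han and S.-H. Teng. Mixture selection, mechanism design, and signaling. \emph{FOCS}, 2015.

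\bibitem[FGMS25]{FGMS25} M. Fishelson, N. Golowich, M. Mohri and J. Schneider. High-dimensional calibration from swap regret. arXiv:2505.21460.

\bibitem[FP26]{FP26} G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592.

\bibitem[GHK+23]{GHK23} P. Gopalan, L. Hu, M. P. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.

\bibitem[GHR24]{GHR24} P. Gopalan, L. Hu and G. N. Rothblum. On computationally efficient multi-class calibration. \emph{COLT}, 2024.

\bibitem[GKR+22]{GKR22} P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. \emph{ITCS}, 2022.

\bibitem[GKSZ22]{GKSZ22} P. Gopalan, M. P. Kim, M. Singhal and S. Zhao. Low-degree multicalibration. \emph{COLT}, 2022.

\bibitem[GLM+16]{GLM16} M. G\"o\"os, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 2016.

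\bibitem[GS96]{GS96} A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory}, 1996.

\bibitem[HKRR18]{HKRR18} \'U. H\'ebert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.

\bibitem[HTY26]{HTY26} L. Hu, K. Tian and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

\bibitem[HV25]{HV25} L. Hu and S. Vadhan. Generalized and unified equivalences between hardness and pseudoentropy. 2025.

\bibitem[HWY25]{HWY25} J. Hartline, Y. Wu and Y. Yang. Smooth calibration and decision making. \emph{FORC}, 2025.

\bibitem[Kea98]{Kea98} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.

\bibitem[Kla03]{Kla03} H. Klauck. Rectangle size bounds and threshold covers in communication complexity. \emph{CCC}, 2003.

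\bibitem[NRRX25]{NRRX25} G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. \emph{ICML}, 2025.

\bibitem[Pen25]{Pen25} B. Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096.

\bibitem[RDK+26]{RDK26} J. Rivkin, R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj and \'E. Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533.

\bibitem[Rub18]{Rub18} A. Rubinstein. Hardness of approximate nearest neighbor search. \emph{STOC}, 2018.

\bibitem[RY21]{RY21} G. N. Rothblum and G. Yona. Multi-group agnostic PAC learnability. \emph{ICML}, 2021.

\bibitem[SB14]{SB14} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[SC26]{SC26} The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

\bibitem[ZKS+21]{ZKS21} S. Zhao, M. P. Kim, R. Sahoo, T. Ma and S. Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. \emph{NeurIPS}, 2021.

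\end{thebibliography}
\end{document}
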